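# THE EXACT MINIMAX RISK FOR A BAND-LIMITED DRIFT: THE COST OF FAST MIXING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a scalar diffusion with constant diffusion coefficient, whose path is recorded on $[0,t]$. We ask how close to $1/t$ the empirical risk of drift estimation on a compact interval $K$ can be brought. Consider band-limited drifts, bounded by $L$, whose potential increases away from the origin up to a bounded error. Their minimax risk is equivalent to $2L|K|\pi^{-2}t^{-1}\log\log t$, whatever the bandwidth and the noise level. Near a given drift of this class, the rate $1/t$ is attainable if and only if the logarithmic integral of the invariant density converges. This holds when the drift decays like a power, and fails whenever the diffusion is exponentially $\beta$-mixing. For small band-limited perturbations of an Ornstein–Uhlenbeck drift we also find the exact risk, which is of order $t^{-1}(\log t/\log\log t)^{1/2}$. In the positive recurrent case, least squares on $K$ alone, with any rule selecting from a collection of models of the usual size, cannot beat $\log t/(t\log\log t)$.

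**Keywords and phrases.** Diffusion process, minimax lower bound, band-limited function, Krein's condition, Christoffel function, local time.

**Mathematics Subject Classification.** 62M05, 62G05, 62C20, 60J55, 30D15.

## 1. Introduction

Suppose that we observe on $[0,t]$ one path of

$$dX_s=b(X_s)\,ds+\sigma\,dW_s,\qquad X_0=0,$$

where $\sigma>0$ is a known constant. The drift $b$ is to be estimated on a compact interval $K$ of length $|K|>0$. The loss is $\|\hat b-b\|_t^2$, where

$$\|h\|_t^2=\frac1t\int_0^t (h^2\mathbf 1_K)(X_s)\,ds .$$

Löcherbach, Loukianova and Loukianov [15] showed that penalized least squares on suitable subspaces $\mathcal S_m\subset L^2(K)$, of dimensions $D_m$, satisfies

$$\mathbb E\|\hat b-b\|_t^2\le C\inf_m\Big(\operatorname{dist}_{L^2(K)}(b,\mathcal S_m)^2+\frac{D_m}{t}\Big)+\frac Ct. \tag{1.1}$$

Their point is that polynomial ergodicity can replace the exponential mixing used by Comte *et al.* [6]. On Besov balls (1.1) gives the optimal rate. Exact constants for finite smoothness and related losses are due to Dalalyan [7] and to Galtchouk and Pergamenshchikov [9]. Least squares on non-compact sets is studied by Comte and Genon-Catalot [5].

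We look for the limit of (1.1) at the other end of the smoothness scale, where the remainder $1/t$ becomes the target. The natural test is the class of band-limited functions. For densities, this class is estimated at the parametric rate (Ibragimov and Khasminskii [12]). For entire signals seen in white noise on a bounded interval only, a factor of the type $\log t/\log\log t$ is lost (Ibragimov [11]). A diffusion lies between these situations, because its drift decides how much of the line is explored.

We have two aims. The first is to find the best risk that any estimator can reach. Near a bounded band-limited drift whose potential increases away from the origin up to a bounded error, this risk is

$$\frac{|K|}{\pi^2\,t}\Big((1+o(1))\int_{1\le|x|\le\log t}\frac{-b(x)}{x}\,dx+O(1)\Big). \tag{1.2}$$

So a stronger pull towards the origin makes estimation on $K$ *harder*. In this class the rate $1/t$ is available when $b(x)\sim-\gamma/x$, the case that motivates [15], and impossible under exponential mixing. The second aim is to compare the estimator of [15] with this limit. We prove that it misses the limit by an unbounded factor, and that least squares on a slowly growing interval attains it.

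The reason is that a band-limited function can oscillate quickly on $K$ only by being very large far from $K$. Long excursions detect such functions, while a rapidly mixing diffusion does not travel far enough.

The analytic ideas behind this have a long history. Convergence of the logarithmic integral is Krein's condition in weighted approximation, see Koosis [13] and Borichev and Sodin [3]. Levin and Lubinsky [14] found the corresponding logarithmic growth of orthogonal polynomial kernels for the weight $e^{-|x|}$. Our test functions are de Branges kernels [4], built by atomizing a Riesz measure as in Lyubarskii and Seip [17]. Batenkov *et al.* [2] use polynomial least squares to extrapolate entire functions seen through a Gaussian-type window, which is the closest work to our Ornstein–Uhlenbeck result. To our knowledge, (1.2) and the resulting dependence of the rate on ergodicity are new.

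Section 2 gives the setting and the results. Section 3 reduces the upper and lower bounds to extremal problems for the invariant density. Section 4 proves the theorems, and the Appendix constructs the test functions.

## 2. Framework, assumptions and main results

### 2.1. Assumptions on the diffusion

Put

$$V(x)=-\sigma^{-2}\int_0^x b(u)\,du,\qquad w=e^{-2V}.$$

**Assumption 2.1.**

1. *The drift is locally Lipschitz and grows at most linearly.*
2. *For a constant $M>0$, we have $V(x)\le V(y)+M$ whenever $x$ lies between $0$ and $y$.*

The drift condition of [15], namely $xb(x)\le-\gamma$ for $|x|\ge M_0$, implies item 2, even with $\gamma=0$. Under Assumption 2.1 we have $w\le e^{2M}$, and $X$ is recurrent with invariant measure $w(x)\,dx$. Null recurrence is allowed.

### 2.2. Classes of drifts and examples

Fix $\tau>0$. Let $\mathcal E_\tau$ be the space of entire functions of exponential type at most $\tau$ that are real and bounded on $\mathbb R$. They satisfy Bernstein's inequality $\|f'\|_\infty\le\tau\|f\|_\infty$. For $L,M,\rho>0$ define

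$$\Sigma(L,M)=\{b\in\mathcal E_\tau:\ \|b\|_\infty\le L,\ \text{Assumption 2.1 holds with constant } M\},$$

$$\mathcal U_\rho(b_*)=\{b_*+f:\ f\in\mathcal E_\tau,\ (1+x^2)|f(x)|\le\rho\ \text{ on }\mathbb R\}.$$

The functions $w$ associated with the drifts in $\mathcal U_\rho(b_*)$ agree up to bounded factors. We write

$$\mathcal R_t(\mathcal F)=\inf_{\hat b}\sup_{b\in\mathcal F}\mathbb E_b\|\hat b-b\|_t^2,\qquad J_t(b)=\int_{1\le|x|\le\log t}\frac{-b(x)}x\,dx,$$

where the infimum is over all estimators based on the whole path. If $b$ is bounded and satisfies Assumption 2.1, integration by parts gives

$$J_t(b)=\sigma^2\int_{1\le|x|\le\log t}\frac{V(x)}{x^2}\,dx+O(1)\ge-C. \tag{2.1}$$

With $\operatorname{sinc}x=\sin x/x$, our three examples are

$$b^{(1)}(x)=-\gamma\,\frac{1-\operatorname{sinc}(\tau x)}{x},\qquad b^{(2)}(x)=-\frac{2a}{\pi}\int_0^{\tau x/2}\operatorname{sinc}^2u\,du,\qquad b^{(3)}(x)=-\kappa x,$$

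where $\gamma,a,\kappa>0$. The first two belong to $\mathcal E_\tau$, and $b^{(2)}(\pm\infty)=\mp a$. If $2\gamma>31\sigma^2$, all three, together with their neighbourhoods $\mathcal U_\rho$, satisfy the assumptions of [15] for large $M_0$.

### 2.3. Construction of the estimator

Let $\mathcal S$ be a finite-dimensional space of functions vanishing outside an interval $I\supseteq K$. The least squares estimator on $\mathcal S$ minimizes

$$\int_0^t h^2(X_s)\,ds-2\int_0^t h(X_s)\,dX_s,\qquad h\in\mathcal S.$$

We set it to zero if there is no unique minimizer. In [15], $I=K$. We take instead the polynomials of degree at most $n$ on $I=[-R,R]$, where

$$R=\frac{\sigma^2\log(\sigma^2t)}{50L},\qquad n=\lceil e^2\tau R+\log(\sigma^2t)\rceil. \tag{2.2}$$

Let $\hat b_t$ be this estimator, truncated to take values in $[-L,L]$. It uses no information on the ergodicity of $X$.

### 2.4. Main results

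**Theorem 2.2** (lower bound). *Let $b_*$ be bounded and satisfy Assumption 2.1, and let $\rho>0$. Then $\liminf_{t\to\infty} t\,\mathcal R_t(\mathcal U_\rho(b_*))>0$. Moreover, for every $\delta\in(0,1)$ there is $C$ such that, for large $t$,*

$$t\,\mathcal R_t(\mathcal U_\rho(b_*))\ge(1-\delta)\frac{|K|}{\pi^2}J_t(b_*)-C .$$

**Theorem 2.3** (upper bound). *For every $\delta\in(0,1)$ there are $C$ and $t_0$ such that, for all $t\ge t_0$ and all $b\in\Sigma(L,M)$,*

$$t\,\mathbb E_b\|\hat b_t-b\|_t^2\le(1+\delta)\frac{|K|}{\pi^2}J_t(b)+C .$$

**Corollary 2.4.** *Let $b_*\in\Sigma(L,M)$ and $\rho>0$, and let $w$ correspond to $b_*$.*

1. *If $\int|\log w(x)|(1+x^2)^{-1}dx<\infty$, then $\mathcal R_t(\mathcal U_\rho(b_*))\asymp1/t$. Otherwise $t\,\mathcal R_t(\mathcal U_\rho(b_*))\sim|K|\pi^{-2}J_t(b_*)\to\infty$.*
2. *If $b_*(x)=O(|x|^{-q})$ for some $q>0$, the rate is $1/t$. If the stationary diffusion with drift $b_*$ exists and is exponentially $\beta$-mixing, the rate is $t^{-1}\log\log t$.*
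3. *Over the whole class,*
$$\mathcal R_t(\Sigma(L,M))\sim\frac{2L|K|}{\pi^2}\,\frac{\log\log t}{t}.$$

The constant in item 3 depends neither on $\sigma$ nor on $\tau$. Unbounded drifts, which [15] allows, can be harder still.

**Theorem 2.5.** *For all $\kappa,\rho>0$,*

$$\mathcal R_t(\mathcal U_\rho(b^{(3)}))\sim\frac{\sigma|K|}{\pi t}\sqrt{\frac{2\kappa\log t}{\log\log t}} .$$

For the three examples we therefore obtain the following.

| Centre $b_*$ | Tails of $w$ | $t\,\mathcal R_t(\mathcal U_\rho(b_*))$ |
|---|---|---|
| $b^{(1)}$ | polynomial | $\asymp1$ |
| $b^{(2)}$ | exponential | $\sim 2a\lvert K\rvert\pi^{-2}\log\log t$ |
| $b^{(3)}$ | Gaussian | $\sim\sigma\lvert K\rvert\pi^{-1}\sqrt{2\kappa\log t/\log\log t}$ |

Least squares on $K$ reaches none of these rates.

**Theorem 2.6.** *Let $b_*$ satisfy Assumption 2.1 with $\int w<\infty$, and let $\rho>0$. For each $t$, let $\{\mathcal S_m\}$ be a deterministic collection of finite-dimensional subspaces of $L^2(K)$ with $\sum_me^{-D_m}\le C_0$, where $C_0$ does not depend on $t$. Let $\hat b_m$ be the least squares estimator on $\mathcal S_m$. Then there are $c>0$ and drifts $b_t\in\mathcal U_\rho(b_*)$ such that*

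$$\mathbb P_{b_t}\Big(\inf_m\|\hat b_m-b_t\|_t^2\ge\frac{c\log t}{t\log\log t}\Big)\longrightarrow1 .$$

The summability condition is part of Assumption 2.4 in [15]. Since $\{0\}$ may be added to the collection, the theorem covers the estimator of [15], with any penalty.

**Remark 2.7.** Items 1 and 2 of Corollary 2.4 remain true for any $C^2$ centre that satisfies Assumption 2.1 and has $b_*,b_*',b_*''$ bounded. One applies least squares to $dX_s-b_*(X_s)\,ds$ and adds $b_*$ back, and the proofs are unchanged. In particular, the rate is $1/t$ around the example $-\gamma x/(1+x^2)$ of [15]. We do not identify the constant when the rate is $1/t$, and we do not treat non-constant $\sigma$.

## 3. Probabilistic tools and auxiliary results

Passing to $X_{s/\sigma^2}$ turns $(b,\sigma,t)$ into $(b/\sigma^2,1,\sigma^2t)$ and divides the loss by $\sigma^4$. All our statements respect this change, so from now on $\sigma=1$. Constants $c,C$ may vary from line to line, and $^*$ denotes transposition for vectors.

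### 3.1. Probabilistic tools

Let $\ell_t(x)$ be the local time of $X$, so that $t\|h\|_t^2=\int_Kh^2\ell_t$. Put

$$\Lambda_t=\ell_t(0),\qquad T_\lambda=\inf\{u:\Lambda_u>\lambda\},\qquad S(x)=\int_0^xw^{-1}.$$

The process $S(X)$ is a time-changed Brownian motion. The Ray–Knight theorem [18, Chap. XI] therefore gives

$$\ell_{T_\lambda}(x)=w(x)\,Z_\lambda(S(x)), \tag{3.1}$$

where $Z_\lambda$ is, on each half-line, a squared Bessel process of dimension $0$ started from $\lambda$. In particular $Z_\lambda(s)$ has mean $\lambda$ and variance $4\lambda|s|$, and it is positive with probability at most $\lambda/(2|s|)$.

**Lemma 3.1.** *Suppose that Assumption 2.1 holds.*

1. *$\mathbb P(\Lambda_t\le\lambda)\le\min\{3e^{2M}\lambda t^{-1/2},\ \lambda t^{-1}\int w\}$.*
2. *If $\bar\lambda$ is a median of $\Lambda_t$, then $\mathbb P(\Lambda_t\notin[\bar\lambda/u,\bar\lambda u])\le C/u$ for $u\ge1$.*
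3. *Suppose that $\int_{-R}^Rw^{-1}\le t^{1/20}$, and put $\varepsilon=t^{-1/20}$. There is an event $\Omega_t$ with $\mathbb P(\Omega_t^c)\le Ct^{-2}$ on which*
$$|\ell_u(x)-\Lambda_uw(x)|\le\varepsilon\Lambda_uw(x)\quad\text{whenever } |x|\le R \text{ and } \Lambda_u\ge t^{1/4}.$$

*The constants $C$ are universal.*

Item 2 is a uniform version of the deterministic equivalent of an additive functional, compare [16].

*Proof.* 1. We have $\{\Lambda_t\le\lambda\}=\{T_\lambda\ge t\}$ and $\mathbb ET_\lambda=\lambda\int w$, which gives the second bound. Before $T_\lambda$, the process leaves $[-\sqrt t,\sqrt t]$ with probability at most $e^{2M}\lambda t^{-1/2}$. The mean time it spends in this interval before $T_\lambda$ is at most $2e^{2M}\lambda\sqrt t$. Markov's inequality gives the first bound.

2. Since $T$ is a subordinator, $q(\lambda)=\mathbb P(T_\lambda<t)=\mathbb P(\Lambda_t>\lambda)$ is submultiplicative. Hence $q(k\bar\lambda)\le2^{-k}$ for positive integers $k$, and $q(\lambda)\ge2^{-1/k}$ when $k\lambda<\bar\lambda$.

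3. Until $Z_\lambda$ reaches $2\lambda$, its bracket grows at rate at most $8\lambda$. Bernstein's inequality for continuous martingales gives

$$\mathbb P\Big(\sup_{|x|\le R}|Z_\lambda(S(x))-\lambda|>\varepsilon\lambda/2\Big)\le4\exp(-\lambda t^{-3/20}/64).$$

Sum this over the integers $\lambda\ge t^{1/4}-1$. If $\lambda<\Lambda_u\le\lambda+1$, then $\ell_{T_\lambda}\le\ell_u\le\ell_{T_{\lambda+1}}$. The claim follows for large $t$, which suffices. □

For a space $\mathcal S$ of functions on $I$, write

$$k_{\mathcal S}(z)=\sup\Big\{h(z)^2:\ h\in\mathcal S,\ \int_Ih^2w\le1\Big\}.$$

The next result replaces the dimension in (1.1) by the part of it that is carried by $K$.

**Proposition 3.2.** *Suppose that Assumption 2.1 holds and that $|b|\le L$ on $K\subset I=[-R,R]$. Let $\mathcal S$ be a space of polynomials on $I$ such that*

$$\int_Iw^{-1}\le t^{1/20},\qquad\dim\mathcal S\le t^{1/20},\qquad\inf_{h\in\mathcal S}\sup_I|b-h|\le t^{-1/2}.$$

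*Then, for $\delta\in(0,1)$ and $t\ge t_0(\delta)$, the least squares estimator truncated to $[-L,L]$ satisfies*

$$t\,\mathbb E\|\hat b-b\|_t^2\le(1+\delta)\int_Kk_{\mathcal S}\,w+C(\delta,L,M,K).$$

*Proof.* We always have $t\|\hat b-b\|_t^2\le4L^2t$, so $\Omega_t^c$ contributes $O(1)$. On $\Omega_t\cap\{\Lambda_t<t^{1/4}\}$ we have $\ell_t\le2t^{1/4}w$ on $K$. By Lemma 3.1.1 this event also contributes $O(1)$. It remains to treat $\Omega'=\Omega_t\cap\{\Lambda_t\ge t^{1/4}\}$. Truncation only decreases the loss, so we ignore it.

Let $\varphi$ be the column vector of an orthonormal basis of $\mathcal S$ in $L^2(I,w\,dx)$. Put

$$\xi=\int_0^t\varphi(X_s)\,dW_s,\qquad G=\int_I\varphi\varphi^*\ell_t,\qquad\Gamma=\int_K\varphi\varphi^*w .$$

Then $0\preceq\Gamma\preceq\mathrm{Id}$ and $\operatorname{tr}\Gamma=\int_Kk_{\mathcal S}w$. We have $\hat b=\tilde b+\varphi^*G^{-1}\xi$, where $\tilde b$ is the projection of $b$ on $\mathcal S$ in $L^2(I,\ell_t\,dx)$. By hypothesis, $\int_K(\tilde b-b)^2\ell_t\le1$.

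On $\Omega'$ we have $\|\Lambda_tG^{-1}-\mathrm{Id}\|\le2\varepsilon$. With $\Gamma'=\Gamma+4\varepsilon\,\mathrm{Id}$, this gives

$$\int_K(\varphi^*G^{-1}\xi)^2\ell_t\le\frac{1+\varepsilon}{\Lambda_t}\big(|\Gamma^{1/2}\xi|+2\varepsilon|\xi|\big)^2\le(1+\varepsilon)^2\,\frac{\xi^*\Gamma'\xi}{\Lambda_t}. \tag{3.2}$$

Note that $\|\Gamma'\|\le2$ and $\operatorname{tr}\Gamma'\le\operatorname{tr}\Gamma+4$.

We now use the method of mixtures [8]. Fix $\eta\in(0,1)$ and $\lambda>0$. Integrate the inequality $\mathbb E\exp(g^*\xi-g^*Gg/2)\le1$ over $g\sim N(0,\eta\Gamma'/\lambda)$. Using $\det(\mathrm{Id}+\eta\Gamma')\le e^{\eta\operatorname{tr}\Gamma'}$, we get

$$\mathbb E\Big[\mathbf 1_{\{G\preceq\lambda\mathrm{Id}\}}\exp\Big\{\frac\eta2\Big(\frac{\xi^*\Gamma'\xi}{(1+2\eta)\lambda}-\operatorname{tr}\Gamma'\Big)\Big\}\Big]\le1. \tag{3.3}$$

For $j\in\mathbb Z$, let $\lambda_j=\bar\lambda(1+\eta)^j$ and $E_j=\Omega'\cap\{\lambda_{j-1}<\Lambda_t\le\lambda_j\}$. Apply (3.3) with $\lambda=(1+\varepsilon)\lambda_j$. It shows that on $E_j$

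$$\xi^*\Gamma'\xi/\Lambda_t\le(1+\eta)(1+2\eta)(1+\varepsilon)(\operatorname{tr}\Gamma'+Y_j),$$

where $Y_j\ge0$ vanishes outside $E_j$ and $\mathbb P(Y_j>u)\le e^{-\eta u/2}$. By the Cauchy–Schwarz inequality and Lemma 3.1.2,

$$\sum_j\mathbb EY_j\le\frac{\sqrt8}\eta\sum_j\mathbb P(E_j)^{1/2}\le C(\eta).$$

Combine this with (3.2) and the inequality $(x+y)^2\le(1+\eta)x^2+(1+\eta^{-1})y^2$, and take $\eta$ small. □

The converse statement turns test functions into a lower bound for all estimators.

**Proposition 3.3.** *Let $b_*$ satisfy Assumption 2.1, and let $w$ correspond to $b_*$. Take $\lambda_t=t^{1/3}$, or alternatively $\lambda_t=t/\log t$ if $\int w<\infty$. Suppose that for large $t$ and every $z\in K$ there is $f_z\in\mathcal E_\tau$ with*

$$\int f_z^2w\le1,\qquad\int_{|x|>R_t}f_z^2w\le\eta_t,\qquad f_z(z)^2w(z)\ge D_t,$$

$$\sup_{\mathbb R}\,(1+x^2)|f_z(x)|\le B_t,\qquad\sup_K|f_z'|\le B_t'.$$

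*Assume that $\eta_t\to0$, $\inf_t D_t>0$, $B_t'\ge1$, $R_t\to\infty$ and*

$$\int_{-R_t}^{R_t}w^{-1}=o(t^{1/20}),\qquad B_tB_t'\log t=o(\lambda_t^{1/2}).$$

*Then $t\,\mathcal R_t(\mathcal U_\rho(b_*))\ge(1-o(1))|K|D_t$ for every $\rho>0$.*

*Proof.* Cut $K$ into $N=\lceil B_t'\log t\rceil$ equal intervals $K_i$, and let $f_i$ be the function attached to the midpoint of $K_i$. Then $f_i^2w\ge(1-o(1))D_t$ on $K_i$.

Choose $h=h_t$ with $hNB_t\to0$ and $h^2\lambda_t\to\infty$. Let $\theta_1,\dots,\theta_N$ be independent, with density $q_0(u)=h^{-1}\cos^2(\pi u/(2h))$ on $[-h,h]$. Put $b_\theta=b_*+\sum_i\theta_if_i$. For large $t$, all these drifts belong to $\mathcal U_\rho(b_*)$ and satisfy Assumption 2.1 with constant $M+1$. Their invariant densities equal $(1+o(1))w$, uniformly on $\mathbb R$.

We apply the van Trees argument [10] conditionally on the data. Put $G_i=\int f_i^2\ell_t$. By Girsanov's formula, the density of $\theta_i$ given the path and the other coordinates is

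$$q(u)\propto q_0(u)\exp(\alpha u-G_iu^2/2)$$

for some random $\alpha$. Both $q$ and $q'$ vanish at $\pm h$. Integration by parts gives

$$\int\frac{q'^2}{q}=G_i+Y_i,\qquad Y_i=-\int q\,(\log q_0)''\ge0,\qquad\mathbb EY_i=\frac{\pi^2}{h^2}.$$

The variance of $q$ is at least $(G_i+Y_i)^{-1}$. Since $\ell_t(z)$ is a function of the path, every estimator satisfies, under the joint law of $(\theta,X)$,

$$\mathbb E\big[\ell_t(z)(\hat b-b_\theta)^2(z)\big]\ge f_i(z)^2\,\mathbb E\frac{\ell_t(z)}{G_i+Y_i},\qquad z\in K_i. \tag{3.4}$$

The following estimates hold in probability, uniformly in $i$, $z$ and $\theta$, except that the one on $Y_i$ is under the joint law. By Lemma 3.1.1, $\Lambda_t\ge\lambda_t$ with probability tending to one, so $Y_i/\Lambda_t\to0$. By Lemma 3.1.3,

$$\ell_t(z)/\Lambda_t\to w(z),\qquad\Lambda_t^{-1}\int_{|x|\le R_t}f_i^2\ell_t\le1+o(1).$$

On the event $\{\bar\lambda/u\le\Lambda_t\le\bar\lambda u\}$ we have $\ell_t\le\ell_{T_{\bar\lambda u}}$. By (3.1), the expectation of $\Lambda_t^{-1}\int_{|x|>R_t}f_i^2\ell_t$ on this event is at most $2u^2\eta_t$. Taking $u=\eta_t^{-1/4}$ and using Lemma 3.1.2, we see that this last part of $G_i/\Lambda_t$ tends to zero.

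The right side of (3.4) is therefore at least $(1-o(1))f_i(z)^2w(z)$. Integrate over $z\in K$. □

### 3.2. Auxiliary results

For a bounded function $U$ with two bounded derivatives, put

$$\mathcal DU(x)=\frac1\pi\int_0^\infty\frac{U(x+u)+U(x-u)-2U(x)}{u^2}\,du=\frac1\pi\,\mathrm{p.v.}\!\int\frac{U'(u)}{u-x}\,du .$$

This is the vertical derivative, on the real axis, of the Poisson extension of $U$. The operator $\mathcal D$ commutes with differentiation, and

$$\|\mathcal DU\|_\infty\le C(\|U\|_\infty+\|U''\|_\infty),\qquad\mathcal D\cos(\omega\,\cdot)=-|\omega|\cos(\omega\,\cdot). \tag{3.5}$$

**Lemma 3.4.** *Let $V\in C^3$, let $\mathcal S$ be the polynomials of degree at most $n$ on $[-R,R]$, and put $U(y)=V(R\sin(y/R))$. There is $C=C(K)$ such that, for $R\ge C$ and $z\in K$,*

$$k_{\mathcal S}(z)w(z)\le\frac{1+CR^{-2}}\pi\Big|\frac{n+2}R+\mathcal DU(0)\Big|+C\big(1+\|(\mathcal DU)'\|_\infty\big).$$

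*Proof.* For $P\in\mathcal S$ put $f(y)=P(R\sin(y/R))\operatorname{sinc}(2y/R)$. This function is square integrable and has exponential type at most $\tau'=(n+2)/R$. Fold the line onto $[-\pi R/2,\pi R/2]$ and use $\sum_{j\in\mathbb Z}(\vartheta+j\pi)^{-2}=\sin^{-2}\vartheta$. This gives

$$\int_{\mathbb R}f^2e^{-2U}=R\int_{-\pi/2}^{\pi/2}(P^2w)(R\sin\vartheta)\cos^2\vartheta\,d\vartheta\le\int_{-R}^RP^2w. \tag{3.6}$$

Let $O$ be the bounded outer function of the upper half-plane with modulus $e^{-U}$ on $\mathbb R$. By the Cauchy–Riemann equations, its argument has derivative $\mathcal DU$. By the Paley–Wiener theorem, $F(y)=f(y)e^{i\tau'y}O(y)$ belongs to the Hardy space $H^2$. On the real line, $F=fe^{-U}e^{i\Phi}$ with $\Phi'=\tau'+\mathcal DU$.

Multiply the identity $\mathrm{p.v.}\!\int F(x)(x-y)^{-1}dx=i\pi F(y)$ by $e^{-i\Phi(y)}$ and take imaginary parts. We obtain

$$f(y)e^{-U(y)}=\int f(x)e^{-U(x)}\,\frac{\sin(\Phi(x)-\Phi(y))}{\pi(x-y)}\,dx. \tag{3.7}$$

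Since $\sin^2$ is $1$-Lipschitz, comparison with the linear phase on $|x-y|\le1$ gives

$$\int\frac{\sin^2(\Phi(x)-\Phi(y))}{(x-y)^2}\,dx\le\pi|\Phi'(y)|+\|\Phi''\|_\infty+2 .$$

Apply the Cauchy–Schwarz inequality in (3.7) at $y=R\arcsin(z/R)$, and use (3.6). At this point $|y|\le C$ and $\operatorname{sinc}(2y/R)=1-O(R^{-2})$, and the lemma follows. □

The next lemma provides matching test functions. It needs no regularity of the tails, and it is proved in the Appendix.

**Lemma 3.5.** *Let $b_*$ be bounded and satisfy Assumption 2.1, and let $\delta\in(0,1)$. There is $C$ such that, for all $R\ge2$ and $z\in K$, some $f\in\mathcal E_\tau$ satisfies*

$$(1+x^2)|f(x)|\le e^{CR},\qquad\int f^2w\le1,\qquad\int_{|x-z|>r}f^2w\le\frac Cr\quad(r>0),$$

$$f(z)^2w(z)\ge\frac{1-\delta}{\pi^2}\int_{1\le|x|\le R}\frac{-b_*(x)}x\,dx-C .$$

## 4. Proofs of the main results

### 4.1. Proof of Theorem 2.2

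We apply Proposition 3.3 with $\lambda_t=t^{1/3}$ and $R_t=\log\log t$. The functions $f_z(x)=c\operatorname{sinc}^2(\tau(x-z)/2)$, with $c$ small, give a constant $D_t>0$. This proves the first assertion.

For the second, use Lemma 3.5 with $R=(\log t)/(20C)$. Then $B_t=t^{1/20}$, and $B_t'=O(t^{1/20})$ by Bernstein's inequality. Also $\eta_t=O(1/R_t)$. Since $b_*$ is bounded, the integral in the lemma equals $J_t(b_*)+O(1)$. For each $t$, use whichever of the two families has the larger $D_t$. As $\delta$ is arbitrary, the theorem follows. □

### 4.2. Proof of Theorem 2.3

With the choice (2.2), $\int_{-R}^Rw^{-1}\le2Re^{2LR}=2Rt^{1/25}$. By Bernstein's inequality, the Taylor polynomial of degree $n$ approximates $b$ on $[-R,R]$ with error at most

$$L\Big(\frac{e\tau R}{n+1}\Big)^{n+1}\le\frac Lt .$$

So Proposition 3.2 applies for large $t$.

In Lemma 3.4, the ratio $(n+2)/R$ and the first three derivatives of $U$ are bounded, uniformly over $\Sigma(L,M)$. By (3.5), $(\mathcal DU)'$ is bounded too. Moreover

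$$|U|\le LR,\qquad|U(u)-V(u)|\le\frac{L|u|^3}{6R^2}.$$

Split the integral defining $\mathcal DU(0)$ at $1$ and at $R$. By (2.1),

$$\mathcal DU(0)=\frac1\pi\int_{1\le|u|\le R}\frac{V(u)}{u^2}\,du+O(1)=\frac{J_t(b)}\pi+O(1).$$

Since $-C\le J_t(b)\le2L\log\log t$, we get $k_{\mathcal S}w\le\pi^{-2}J_t(b)+C$ on $K$. Proposition 3.2 completes the proof. □

### 4.3. Proof of Corollary 2.4

We have $\mathcal U_\rho(b_*)\subset\Sigma(L+\rho,M+\pi\rho)$, and $J_t(b)=J_t(b_*)+O(1)$ on this neighbourhood. By (2.1) and $V\ge-M$, the quantity $J_t(b_*)$ is bounded if the logarithmic integral converges, and tends to infinity otherwise. Item 1 now follows from Theorems 2.2 and 2.3. The first half of item 2 is immediate.

Suppose that the diffusion is exponentially $\beta$-mixing. Then the autocovariance of every bounded function decays at a common exponential rate. By reversibility and the spectral theorem, the generator has a spectral gap. The resulting Poincaré inequality implies $\int e^{c|x|}w<\infty$ for some $c>0$, see [1, Sect. 4.4]. As $V$ is Lipschitz, this forces $V(x)\ge c|x|/2-C$. By (2.1), $J_t(b_*)\asymp\log\log t$.

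For item 3, the upper bound follows from $J_t\le2L\log\log t$. For the lower bound take $b^{(2)}$ with $a<L$. For small $\rho$ we have $\mathcal U_\rho(b^{(2)})\subset\Sigma(L,M)$, and $J_t(b^{(2)})\sim2a\log\log t$. Apply Theorem 2.2 and let $a\uparrow L$. □

### 4.4. Proof of Theorem 2.5

Fix $\delta\in(0,1)$.

*Upper bound.* Use polynomials of degree $n=\lceil(1+\delta)\log t/\log\log t\rceil$ on $[-R,R]$, with $R=\sqrt{2n/\kappa}$. Truncate at a level that bounds all the drifts of the neighbourhood on $K$. Uniformly over the neighbourhood, $\int_{-R}^Rw^{-1}\le CRe^{2n}=t^{o(1)}$, and the Taylor remainder is at most

$$C^nn^{-n/2}=t^{-(1+\delta)/2+o(1)}.$$

So Proposition 3.2 applies. In Lemma 3.4 we have

$$U(y)=\tfrac14\kappa R^2(1-\cos(2y/R))+U_0(y),$$

where $U_0$ and its first three derivatives are uniformly bounded. By (3.5), $\mathcal DU(0)=\kappa R/2+O(1)$ and $(\mathcal DU)'=O(1)$. Hence, on $K$,

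$$k_{\mathcal S}w\le\frac1\pi\Big(\frac nR+\frac{\kappa R}2\Big)+O(1)=\frac{\sqrt{2\kappa n}}\pi+O(1).$$

*Lower bound.* Now let $n=\lfloor(1-\delta)\log t/\log\log t\rfloor$ and $w(x)=e^{-\kappa x^2}$. Let $h_j$ be the orthonormal polynomials for $w$, and put $k_n(z,x)=\sum_{j\le n}h_j(z)h_j(x)$. The classical asymptotics of Hermite polynomials [19, Sect. 8.22] give

$$k_n(z,z)w(z)\sim\frac{\sqrt{2\kappa n}}\pi\quad\text{uniformly on }K.$$

Define

$$P_z(x)=\frac{k_n(z,x)}{\sqrt{k_n(z,z)}},\qquad f_z(x)=P_z(x)\operatorname{sinc}^{n+2}\Big(\frac{\tau(x-z)}{n+2}\Big).$$

Then $f_z\in\mathcal E_\tau$, $\int f_z^2w\le1$ and $f_z(z)^2=k_n(z,z)$. The three-term recurrence gives $\int x^2P_z^2w\le Cn$. We may thus take $R_t^2=(\log t)/(25\kappa)$ and $\eta_t=C/\log\log t$.

Mehler's formula reads

$$\sum_jr^jh_j(x)^2=\sqrt{\kappa/\pi}\,(1-r^2)^{-1/2}\exp\Big(\frac{2\kappa rx^2}{1+r}\Big).$$

With $r=n/(2n+x^2)$ it yields

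$$P_z(x)^2\le k_n(x,x)\le C^n(1+x^2/n)^n\le C^nn^n(1+|x|/n)^{2n}.$$

Each sinc factor is at most $C(1+|x|/n)^{-1}$ in absolute value. Hence

$$B_t\le C^nn^{n/2}=t^{(1-\delta)/2+o(1)}.$$

On $K$ we have $|P_z|\le C^n$, so Markov's inequality for polynomials gives $B_t'=t^{o(1)}$. Apply Proposition 3.3 with $\lambda_t=t/\log t$.

Letting $\delta\to0$ in both bounds proves the theorem. □

### 4.5. Proof of Theorem 2.6

Put $d=\lfloor\log t/(4\log\log t)\rfloor$. We choose a drift that is far from all the small models, and then show that all the large models have a large stochastic error.

Consider the space $E$, of dimension $d+1$, formed by the functions

$$f(x)=P(x)\operatorname{sinc}^{d+2}\Big(\frac{\tau x}{d+2}\Big),\qquad\deg P\le d.$$

The second factor tends to one uniformly on $K$. Expansion in Legendre polynomials gives $|P(x)|\le C^d(1+|x|)^d\|P\|_{L^2(K)}$. It follows that

$$(1+x^2)|f(x)|\le(Cd)^{d+2}\|f\|_{L^2(K)}.$$

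So $\mathcal U_\rho(b_*)-b_*$ contains the $L^2(K)$-ball of $E$ with radius $r=\rho(Cd)^{-d-2}=t^{-1/4+o(1)}$.

Draw $f$ uniformly from this ball. If $D_m\le d$, some unit vector of $E$ is orthogonal to $\mathcal S_m$. The coordinate of $f$ along this vector has density at most $C\sqrt d/r$. Therefore

$$\operatorname{Prob}\big(\operatorname{dist}_{L^2(K)}(b_*+f,\mathcal S_m)^2\le d/t\big)\le Cd\,t^{-1/2}/r .$$

There are at most $C_0e^d=t^{o(1)}$ such models. For large $t$ we can thus fix $b_t=b_*+f$ whose squared distance from each of them exceeds $d/t$.

Let $w$ now correspond to $b_t$, and let $p=w/\int w$. By (3.1),

$$\mathbb E\Big|\frac{T_\lambda}\lambda-\int w\Big|\le2\int w\min\{1,(|S|/\lambda)^{1/2}\}.$$

This tends to zero as $\lambda\to\infty$, uniformly over $\mathcal U_\rho(b_*)$. Put $\epsilon=e^{-5}/9$. Together with Lemma 3.1.3, the last estimate shows that

$$\Omega=\Big\{\sup_K\Big|\frac{\ell_t}{tp}-1\Big|<\epsilon\Big\}$$

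has probability tending to one. On $\Omega$, every $\hat b_m$ with $D_m\le d$ has loss at least $cd/t$.

Suppose that $D_m>d$. Take a basis $\varphi$ of $\mathcal S_m$ that is orthonormal in $L^2(K,tp\,dx)$. Put $\xi_u=\int_0^u\varphi(X_s)\,dW_s$, with bracket $G_u$. On $\Omega$, Pythagoras' theorem gives

$$t\|\hat b_m-b_t\|_t^2\ge\xi_t^*G_t^{-1}\xi_t\ge|\xi_t|^2/2 .$$

Let $T$ be the minimum of $t$ and the first time $u$ at which $\ell_u$ reaches $(1+\epsilon)tp$ somewhere on $K$. Let $g$ be an independent standard Gaussian vector. Since $G_T$ is bounded, $\mathbb E\exp(iv^*\xi_T+v^*G_Tv/2)=1$ for every $v$. Consequently

$$\xi_T+\big((1+\epsilon)\mathrm{Id}-G_T\big)^{1/2}g\ \sim\ N\big(0,(1+\epsilon)\mathrm{Id}\big).$$

On $\Omega$ we have $T=t$, and the second summand has squared norm at most $2\epsilon|g|^2$. Also $\mathbb P(|g|^2\le2D_m)\ge1/2$. Hence

$$\mathbb P\big(\Omega\cap\{|\xi_t|^2\le\epsilon D_m\}\big)\le2\,\mathbb P(\chi^2_{D_m}\le9\epsilon D_m)\le2(9e\epsilon)^{D_m/2}=2e^{-2D_m}.$$

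The sum over the models with $D_m>d$ is at most $2C_0e^{-d}$, which tends to zero. □

## A. Appendix

We prove Lemma 3.5. Put $L=\|b_*\|_\infty$ and $J=\int_{1\le|x|\le R}V'(x)x^{-1}dx$. Constants may depend on $\delta,\tau,L,M,K$, but not on $R$ or $z$. The plan is to replace $V$ by a minorant whose associated phase is increasing, to realize this minorant as the log-modulus of an entire function, and to take the corresponding kernel.

**Step 1: a minorant of the potential.** Let $\bar V(x)$ be the maximum of $V$ between $0$ and $x$. This function is $L$-Lipschitz and monotone on each half-line, and $V\le\bar V\le V+M$. For $r\ge1$, and a small $\epsilon$ to be chosen, put

$$\alpha(r)=\int_{r\le|u|\le R}\frac{|\bar V'(u)|}{|u|}\,du,\qquad q(r)=\min\{1,\epsilon\alpha(r)\}.$$

Integration by parts gives $\alpha(1)=J+O(1)$. Define the measure

$$\omega(dr)=q(|r|)\,|\bar V'(r)|\,\mathbf 1_{\{1\le|r|\le R\}}\,dr .$$

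Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[1+\delta,\infty)$. Set

$$\tilde V(x)=\int\psi(x/r)\,\omega(dr).$$

Then $0\le\tilde V\le\min\{V+M,LR\}$ and $|\tilde V'|\le C$.

The function $\chi(s)=\pi\mathcal D\psi(s)=\mathrm{p.v.}\!\int\psi'(u)(u-s)^{-1}du$ satisfies

$$\chi(0)\ge\frac1{1+\delta},\qquad\chi\ge\frac13\ \text{ on }[-1,1],\qquad|\chi(s)|\le\frac C{1+|s|},\qquad|\chi'(s)|\le\frac C{1+s^2}.$$

Put $\phi=\mathcal D\tilde V$ and $A_0=\phi(0)\ge0$. By scaling,

$$\pi\phi(x)=\int\chi(x/r)\,\frac{\omega(dr)}{|r|}. \tag{A.1}$$

The substitution $s=\alpha(|r|)$ gives, for $x\ge1$,

$$\int_{|r|\ge x}\frac{\omega(dr)}{|r|}=\int_0^{\alpha(x)}\min\{1,\epsilon s\}\,ds\ge\max\Big\{\frac{q(x)^2}{2\epsilon},\ \alpha(x)-\frac1{2\epsilon}\Big\}. \tag{A.2}$$

For $1\le r\le x$ we have $q(r)\le q(x)+2L\epsilon\log(x/r)$. Hence

$$x^{-1}\omega(\{|r|<x\})\le2L\big(q(x)+2L\epsilon\big).$$

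Split (A.1) at $|r|=|x|$. For $|x|\ge1$ we obtain

$$\pi\phi(x)\ge\frac{q(|x|)^2}{6\epsilon}-C\big(q(|x|)+\epsilon\big)\ge-C'\epsilon,$$

where $C$ and $C'$ do not depend on $\epsilon$. For $|x|<1$ we have $\phi(x)\ge0$. Fix $\epsilon$ so small that $\phi\ge-\tau/4$ everywhere.

The same splitting, with $\chi(s)\le\chi(0)+C|s|$ on $[-1,1]$, gives $\phi\le A_0+C$. Differentiating (A.1) bounds $\phi'$, and (A.2) at $x=1$ bounds $A_0$ from below. Altogether,

$$-\frac\tau4\le\phi\le A_0+C,\qquad|\phi'(x)|\le\frac C{1+|x|},\qquad\frac J{\pi(1+\delta)}-C\le A_0\le C\log R. \tag{A.3}$$

**Step 2: an entire function.** Write $\zeta=x+iy$, and let $v$ be the Poisson extension of $\tilde V$ to $y>0$. Then $\partial_yv$ is the Poisson extension of $\phi$. The function

$$u(\zeta)=\frac\tau2|y|+v(x+i|y|)$$

has distributional Laplacian $2\pi\nu$, where $\nu(dx)=\pi^{-1}(\tau/2+\phi(x))\,dx$ is carried by $\mathbb R$. By (A.3), the density of $\nu$ lies between $\tau/(4\pi)$ and $C(1+A_0)$.

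Partition $\mathbb R$ into intervals $I_j$ with $\nu(I_j)=1$. Their lengths are at most $4\pi/\tau$. Let $x_j$ be the barycentre of $\nu$ on $I_j$, and put

$$Q(\zeta)=\sum_j\int_{I_j}\big(\log|\zeta-x_j|-\log|\zeta-s|\big)\,\nu(ds).$$

Expand the $j$-th integrand around $s=x_j$. The linear term integrates to zero, so the $j$-th term is at most $|I_j|^2\operatorname{dist}(\zeta,I_j)^{-2}$ in absolute value. The terms with $\operatorname{dist}(\zeta,I_j)\ge1/2$ therefore have absolute sum at most $C$. The other terms number at most $C(1+A_0)$. By the bound on the density of $\nu$, their sum is at most $C(1+A_0)$.

Thus $Q\le C(1+A_0)$ everywhere. On $\{y\ge1/2\}$ the function $Q$ is harmonic and $|Q|\le C$, so its first and second derivatives are bounded on the line $y=1$.

The Laplacian of $u+Q$ is $2\pi\sum_j\delta_{x_j}$. Hence $u+Q=\log|F|$ for an entire function $F$ whose zeros are the $x_j$, and

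$$|F(\zeta)|\le e^{CR}e^{\tau|y|/2}.$$

Put $E(\zeta)=e^{-A_0}F(\zeta+i)$. On the real line write $E=|E|e^{-i\Theta}$, so that $\Theta'(x)=\partial_y(u+Q)(x+i)$.

By (A.3), $\partial_yv\le A_0+C$ everywhere. Also $|\phi(x)-A_0|\le C\log(2+|x|)$, so $\partial_yv=A_0+O(1)$ for $x\in K$ and $0<y\le1$. Integrating in $y$ gives $v(x+i)\le\tilde V(x)+A_0+C$ on $\mathbb R$, and $v(x+i)\ge A_0-C$ on $K$. Moreover $|\partial_xv|\le\|\tilde V'\|_\infty$ and $|\partial_x\partial_yv|\le\|\phi'\|_\infty$.

Recall that $\tilde V\le V+M$ and $|V'|\le L$. The function $\varrho=|E|^2w$ and the phase $\Theta$ therefore satisfy

$$\varrho+\operatorname{Lip}(\varrho)+|\Theta''|\le C\ \text{ on }\mathbb R,\qquad\varrho\ge c\ \text{ and }\ \Theta'=A_0+O(1)\ \text{ on }K. \tag{A.4}$$

**Step 3: the kernel.** Let $E^\#(\zeta)=\overline{E(\bar\zeta)}$. For $z\in K$ define

$$g(\zeta)=\frac{E^\#(\zeta)E(z)-E(\zeta)E^\#(z)}{2i\,|E(z)|\,(\zeta-z)}.$$

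This function is entire, of type at most $\tau/2$. On the real line,

$$g(x)=|E(x)|\,\frac{\sin(\Theta(x)-\Theta(z))}{x-z}.$$

Bernstein's inequality, applied to the numerator, gives $|g(x)|\le e^{CR}/(1+|x|)$.

Put $A=\Theta'(z)$. Then $g(z)^2w(z)=\varrho(z)A^2$, and $g(x)^2w(x)\le C(x-z)^{-2}$. To estimate $\int g^2w$, we make two replacements on $|x-z|\le1$. By (A.4), replacing $\Theta(x)-\Theta(z)$ by $A(x-z)$ costs at most $C$. Replacing $\varrho(x)$ by $\varrho(z)$ then costs at most

$$C\int_0^1s\min\{A^2,s^{-2}\}\,ds\le C\log(2+|A|).$$

Since $\varrho(z)\ge c$, it follows that

$$\int g^2w\le B:=\varrho(z)\big(\pi|A|+C\log(2+|A|)\big),$$

and $B$ is bounded away from zero.

Finally, set

$$f(x)=B^{-1/2}g(x)\operatorname{sinc}\big(\tau(x-z)/2\big).$$

This function belongs to $\mathcal E_\tau$ and has the first three properties in Lemma 3.5. For the last one, (A.3) and (A.4) give

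$$f(z)^2w(z)=\frac{A^2}{\pi|A|+C\log(2+|A|)}\ge(1-\delta^2)\frac{|A|}\pi-C\ge\frac{1-\delta}{\pi^2}J-C .$$

As $V'=-b_*$, the lemma is proved. □

## References

[1] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer (2014).

[2] D. Batenkov, L. Demanet and H.N. Mhaskar, Stable soft extrapolation of entire functions. arXiv:1806.09749.

[3] A. Borichev and M. Sodin, Weighted exponential approximation and non-classical orthogonal spectral measures. *Adv. Math.* **226** (2011) 2503–2545.

[4] L. de Branges, *Hilbert Spaces of Entire Functions*. Prentice-Hall (1968).

[5] F. Comte and V. Genon-Catalot, Drift estimation on non compact support for diffusion models. *Stoch. Proc. Appl.* **134** (2021) 174–207.

[6] F. Comte, V. Genon-Catalot and Y. Rozenholc, Penalized nonparametric mean square estimation of the coefficients of diffusion processes. *Bernoulli* **13** (2007) 514–543.

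[7] A. Dalalyan, Sharp adaptive estimation of the drift function for ergodic diffusions. *Ann. Stat.* **33** (2005) 2507–2528.

[8] V.H. de la Peña, M.J. Klass and T.L. Lai, Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* **32** (2004) 1902–1933.

[9] L. Galtchouk and S. Pergamenshchikov, Adaptive sequential estimation for ergodic diffusion processes in quadratic metric. Part 2: Asymptotic efficiency. arXiv:0804.1715.

[10] R.D. Gill and B.Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** (1995) 59–79.

[11] I.A. Ibragimov, Estimation of analytic functions. In *State of the Art in Probability and Statistics*, IMS Lecture Notes Monogr. Ser. **36** (2001) 359–383.

[12] I.A. Ibragimov and R.Z. Khasminskii, Estimation of distribution density belonging to a class of entire functions. *Theory Probab. Appl.* **27** (1982) 551–562.

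[13] P. Koosis, *The Logarithmic Integral*, Vols. I and II. Cambridge University Press (1988, 1992).

[14] A.L. Levin and D.S. Lubinsky, Orthogonal polynomials and Christoffel functions for $\exp(-|x|^\alpha)$, $\alpha\le1$. *J. Approx. Theory* **80** (1995) 219–252.

[15] E. Löcherbach, D. Loukianova and O. Loukianov, Penalized nonparametric drift estimation for a continuously observed one-dimensional diffusion process. *ESAIM: PS* **15** (2011) 197–216.

[16] D. Loukianova and O. Loukianov, Uniform deterministic equivalent of additive functionals and non-parametric drift estimation for one-dimensional recurrent diffusions. *Ann. Inst. H. Poincaré Probab. Statist.* **44** (2008) 771–786.

[17] Yu. Lyubarskii and K. Seip, Weighted Paley–Wiener spaces. *J. Amer. Math. Soc.* **15** (2002) 979–1006.

[18] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed. Springer (2005).

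[19] G. Szegő, *Orthogonal Polynomials*, 4th ed. American Mathematical Society (1975).
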